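# The Logarithmic Barrier for Semidefinite Relaxations of Orthogonal Trace-Sum Maximization under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard semidefinite relaxation of orthogonal trace-sum maximization (OTSM) with $n$ blocks is tight under Gaussian noise of level $\sigma\le c'\sqrt{n/\log n}$, and experiments suggest tightness up to $\sigma\asymp\sqrt n$. We prove that no polynomial-size semidefinite relaxation can remove the logarithm. Fix the block dimensions and a small $\eta>0$, let all pairs be observed, and let $(1+\eta)\sqrt{2n/\log n}\le\sigma\le c\sqrt n$ for a small constant $c$. Then each relaxation of size at most $\exp(n^{\eta/15})$ whose feasible region does not depend on the noise overestimates the optimum by at least $n^2e^{-(1+\eta)n/(2\sigma^2)}$, with high probability. The standard relaxation overestimates it by at most $n^2e^{-(1-\eta)n/(2\sigma^2)}$. The result uses no complexity assumption. It covers the sum-of-squares hierarchy up to polynomially growing degree, and it includes phase and orthogonal group synchronization.

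## 1. Introduction

Multi-set canonical correlation analysis, Procrustes analysis and group synchronization all lead to the orthogonal trace-sum maximization problem

$$\mathrm{OPT}(C)=\max\Big\{\sum_{i,j=1}^n\operatorname{tr}(X_i^\top C_{ij}X_j):\ X_i\in O_{d,r}\Big\},\tag{OTSM}$$

where $O_{d,r}=\{X\in\mathbb F^{d\times r}:X^\top X=I_r\}$ and $\mathbb F$ is $\mathbb R$ or $\mathbb C$. The usual way to certify global optimality is the relaxation

$$\mathrm{SDP}(C)=\max\{\langle C,U\rangle:\ U\succeq0,\ U_{ii}\preceq I_d,\ \operatorname{tr}U_{ii}=r\}.\tag{1}$$

It is commonly studied under the model

$$C=G^\star G^{\star\top}+\sigma W,\tag{2}$$

where $G^\star\in O_{d,r}^n$ is the signal and $W$ is a Gaussian Wigner matrix.

In the real case, Won et al. (2022) proved that (1) is tight for $\sigma\lesssim n^{1/4}$. The manuscript *Nearly Optimal Bounds for Orthogonal Trace-Sum Maximization* (Anonymous), which is our starting point, improved this to $\sigma\le c'\sqrt{n/\log n}$. Its experiments indicate tightness up to a constant multiple of $\sqrt n$, the scale at which the optimizer stops being accurate. Even if (1) fails earlier, one could hope to repair it with additional inequalities or a higher level of the sum-of-squares hierarchy. We therefore ask:

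> Is any semidefinite relaxation of manageable size tight throughout the range in which (OTSM) estimates the signal accurately?

For fixed block dimensions, the answer is no.

### 1.1. Main Contributions

Our results assume fixed $d\ge r\ge1$, full observation, and $(1+\eta)\sqrt{2n/\log n}\le\sigma\le c\sqrt n$. Here $\eta\in(0,1/2]$ and $c=c(d,r,\eta)$ is small. The noise enters a relaxation only through its objective.

C.1 **No small relaxation is tight.** Each relaxation of size at most $\exp(n^{\eta/15})$ fails with high probability. Thus $\sqrt{n/\log n}$ is the order at which the whole class of polynomial-size relaxations loses tightness.

C.2 **The optimal gap.** If also $\sigma=o(\sqrt n)$, the smallest gap achievable at polynomial size is $n^2\exp(-(1+o(1))n/(2\sigma^2))$. The standard relaxation (1) achieves it.

C.3 **The obstruction.** We show that hiding a sparse vector in the noise between rare, weakly determined blocks and the other blocks raises the optimum. Low-degree polynomials cannot reliably detect this change.

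### 1.2. Related Work

**Synchronization.** Bandeira et al. (2017) proved tightness for phase synchronization at noise $O(n^{1/4})$. Zhong & Boumal (2018) reached the order $\sqrt{n/\log n}$, and Ling (2022) did so for the orthogonal group. At $\sigma\asymp\sqrt n$, Javanmard et al. (2016) used the cavity method to predict that the standard relaxation differs from maximum likelihood. For phase synchronization, Zhang (2025) bounded the normalized distance between the two solutions by $\exp(-cn/\sigma^2)$. Our Lemma 3.3 is close to that work, including its use of a Lipschitz substitute for the projection in a leave-one-out argument. These papers do not give lower bounds for stronger relaxations.

**Quiet Planting.** Bandeira et al. (2020) used computationally undetectable planting to give conditional hardness of certification for pure-noise quadratic problems. The planted sparse vector model and its low-degree analysis are taken from Mao & Wein (2021). Diakonikolas et al. (2024) gave nearly matching certificates for that model. Our contribution is its embedding into (2) when the signal is strong.

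**Size of Semidefinite Relaxations.** Lee et al. (2015) proved the first superpolynomial size lower bounds for explicit problems. Exponential bounds were recently obtained by Kothari & Lin (2026) and in [BI]. Theorem 3.4 of [BI] shows, on the Boolean cube, that a positive semidefinite matrix function is close after noise to a positive semidefinite polynomial of low degree. Proposition 3.7 rests on a Gaussian form of this principle. We prove the form that we need and do not claim the principle as new.

**Notation.** Over $\mathbb C$, the symbol $\top$ denotes the conjugate transpose. We use the real inner product $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^\top Y)$, and "standard Gaussian" refers to this inner product. The operator and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_F$. For $S,T\subseteq[n]$, we write $X_T$ and $A_{ST}$ for block submatrices. The projection onto the columns of $X$ is $\Pi_X$, and $\Pi_X^\perp=I-\Pi_X$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $d,r,\eta$. Maximizers are chosen measurably.

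## 2. Preliminaries

### 2.1. Background

**Definition 2.1** (Semidefinite relaxation). A relaxation of size $L$ is a set
$$\mathcal K=\{\Phi(Z):Z\in\mathcal A,\ Z\succeq0\}$$
that contains $XX^\top$ for all $X\in O_{d,r}^n$. Here $\mathcal A$ is an affine space of real symmetric $L\times L$ matrices, and $\Phi$ is an affine map into the self-adjoint $nd\times nd$ matrices. Its value is $\mathrm{val}_{\mathcal K}(C)=\sup_{U\in\mathcal K}\langle C,U\rangle$. It is *tight* at $C$ if $\mathrm{val}_{\mathcal K}(C)=\mathrm{OPT}(C)$.

The relaxation (1) has size at most $4nd$. Level $\ell$ of the sum-of-squares hierarchy has size $n^{O(\ell)}$. We allow $\mathcal K$ to depend on $\sigma$ and on $G^\star$, and we place no bound on its coefficients.

**Definition 2.2** (Quiet measure). Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. A probability measure $\mu$ with all moments finite is *$D$-quiet* if $|\mathbb E_\mu f|\le2\|f\|_{L^2(\gamma)}$ for every polynomial $f$ of degree at most $D$.

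### 2.2. Problem Setting

We take $W=(W_0+W_0^\top)/\sqrt2$, with $W_0\in\mathbb F^{nd\times nd}$ standard Gaussian. In the complex case an off-diagonal entry therefore has $\mathbb E|W_{ab}|^2=2$.

Conjugation by a block-diagonal orthogonal or unitary matrix preserves the law of $W$, the relaxation (1), and the class of relaxations of a given size. So we may assume that $G^\star=G$, where every block of $G$ equals $E=(I_r;0)$. Set

$$\varepsilon=\frac{\sigma}{\sqrt n},\qquad q=e^{-1/(2\varepsilon^2)},\qquad V=\frac{\varepsilon}{\sqrt n}W,\qquad A=\frac Cn=\frac{GG^\top}{n}+V.$$

Throughout, $\varepsilon$ is sufficiently small and $n$ is sufficiently large. In particular, each fixed positive power of $q$ is smaller than each fixed power of $\varepsilon$. For $T\subseteq[n]$, let $F_T(X)=\langle X,A_{TT}X\rangle$, and let $\mathrm{OPT}_T$ be its maximum on $O_{d,r}^T$.

Let $d_F(X,X')=\min_{Q\in O_{r,r}}\|X-X'Q\|_F$. Suppose that $X^\top X=X'^\top X'=tI_r$, and rotate $X'$ so that $X^\top X'\succeq0$. Then

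$$d_F(X,X')^2=\|X-X'\|_F^2\le2\|\Pi_{X'}^\perp X\|_F^2,\qquad X^\top X'=tI_r-\tfrac12(X-X')^\top(X-X').\tag{3}$$

The inequality is $1-\cos\theta\le1-\cos^2\theta$, applied to the principal angles.

## 3. Main Results

**Theorem 3.1** (Overall). *Fix $d\ge r\ge1$, $\mathbb F\in\{\mathbb R,\mathbb C\}$ and $\eta\in(0,1/2]$. There are $c>0$ and $n_0$ with the following property. Let $C$ follow (2), where $n\ge n_0$ and*

$$(1+\eta)\sqrt{\frac{2n}{\log n}}\le\sigma\le c\sqrt n.\tag{4}$$

*Let $\mathcal K$ be any relaxation of size at most $\exp(n^{\eta/15})$ that does not depend on $W$. Then, with probability at least $1-e^{-\sqrt n}$:*

*(1) The relaxation $\mathcal K$ is not tight, and*
$$\mathrm{val}_{\mathcal K}(C)-\mathrm{OPT}(C)\ge n^2\exp\Big(-(1+\eta)\frac n{2\sigma^2}\Big).$$

*(2) The standard relaxation satisfies*
$$\mathrm{SDP}(C)-\mathrm{OPT}(C)\le n^2\exp\Big(-(1-\eta)\frac n{2\sigma^2}\Big).$$

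*Remark* 3.2.

- Part (1) applies to all sum-of-squares levels up to $n^{\eta/16}$. Contribution C.2 follows by applying both parts with arbitrarily small $\eta$.
- Phase synchronization is the case $\mathbb F=\mathbb C$, $d=r=1$. With the customary normalization $\mathbb E|W_{ab}|^2=1$, the lower end of (4) becomes $2(1+\eta)\sqrt{n/\log n}$.
- The obstruction comes from a fraction of roughly $q$ of the blocks. On the empirical boundary $\sigma=0.158\sqrt n$ reported by Anonymous, $q\approx2\cdot10^{-9}$. Experiments with $n\le1000$ would not be expected to reveal it.

We assume (4) from now on. Put $m=\lceil nq^{1+\eta/2}\rceil$. Since $q\ge n^{-1/(4(1+\eta)^2)}$,

$$nq^{5/4}\le m\le nq,\qquad\varepsilon^3m\ge nq^{1+\eta}\ge n^{3/4+\eta/6}.\tag{5}$$

### 3.1. Stability of the Optimum

In the range (4), we cannot control every block. An approximate dual certificate still gives quadratic growth, up to an error that counts the exceptional blocks. Let $\mathcal E_0=\{\|V\|_2\le c_0\varepsilon\}$, where $c_0=c_0(d)$ is chosen so that $\mathbb P(\mathcal E_0)\ge1-e^{-n}$.

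**Lemma 3.3** (Approximate certificate). *There is a random variable $\nu\ge0$ with $\mathbb E\nu\le nq^{1-\eta/4}$ such that, on $\mathcal E_0$:*

*(a) $\mathrm{SDP}(A)-\mathrm{OPT}(A)\lesssim\nu$.*

*(b) If $k=n-|T|\le\varepsilon^2n$ and $\widehat X$ maximizes $F_T$, then $d_F(\widehat X,G_T)\lesssim\varepsilon\sqrt n$ and*
$$d_F(X,\widehat X)^2\lesssim\mathrm{OPT}_T-F_T(X)+\nu+k\qquad\text{for all }X\in O_{d,r}^T.$$

### 3.2. Planting a Better Solution

*Core idea.* There are $m$ blocks at which the noise almost cancels the signal in the first column. The signs of these columns can be chosen almost for free. Each choice exerts a field of squared norm about $\varepsilon^2m$ along the first columns of the other blocks. Normally this field is spread out and gains almost nothing. If it is concentrated on few blocks, it reverses their first columns and gains order $\varepsilon^2m$. A tight relaxation must exclude this possibility, which is difficult once $m\gg n^{3/4}$. The equation $nq=n^{3/4}$ gives $\sigma^2=2n/\log n$.

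#### 3.2.1. Weak Blocks

Let $B$ consist of the first $n-\lceil\varepsilon^8n\rceil$ indices. Let $u$ maximize $F_B$, rotated so that $G_B^\top u\succeq0$. Put
$$H=E\operatorname{diag}(0,1,\dots,1),\qquad h_i=A_{iB}u\quad(i\notin B).$$
Call $i\notin B$ *weak* if $\|h_i-H\|_F\le\varepsilon^3$. Let $S$ consist of the first $m$ weak indices, with $S=\emptyset$ if there are fewer than $m$.

Let $T=[n]\setminus S$ and $N=n-m$. Pad $u$ with zero blocks to a matrix $\bar u$ indexed by $T$, and write $\Pi=\Pi_{\bar u}$. Let $\widehat X$ maximize $F_T$, rotated so that $\bar u^\top\widehat X\succeq0$. Let $\mathcal F$ be the $\sigma$-field generated by $S$, $A_{TT}$, $A_{SS}$ and $h_S$.

**Lemma 3.4.** *There is an event $\mathcal G\in\mathcal F$ of probability at least $1/2$ on which $|S|=m$ and*

$$\|A_{TT}\|_2\le2,\quad\|A_{SS}\|_2\le\varepsilon^3,\quad\|\bar u-G_T\|_F\lesssim\varepsilon\sqrt n,\quad\|\widehat X-\bar u\|_F\lesssim\varepsilon^2\sqrt n,\tag{6}$$

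$$d_F(X,\widehat X)^2\lesssim\mathrm{OPT}_T-F_T(X)+nq^{3/4}\qquad\text{for all }X\in O_{d,r}^T.\tag{7}$$

*On $\mathcal G$, after enlarging the probability space,*

$$A_{ST}=\frac{h_S\bar u^\top}{|B|}+\frac1nG_SG_T^\top\Pi^\perp+\frac{\varepsilon}{\sqrt n}\Gamma\Pi^\perp,\tag{8}$$

*where $\Gamma\in\mathbb F^{md\times Nd}$ is standard Gaussian conditionally on $\mathcal F$.*

#### 3.2.2. The Hidden Sparse Vector

Let $x_j=\widehat X_je_1$, a unit vector. Decompose

$$\Gamma_{ij}=\Gamma^\circ_{ij}+Y_{ji}\,e_1x_j^\top,\qquad Y_{ji}=\langle e_1x_j^\top,\Gamma_{ij}\rangle\qquad(i\in S,\ j\in T).\tag{9}$$

Given $\mathcal F$, the matrix $Y\in\mathbb R^{N\times m}$ is standard Gaussian and independent of $\Gamma^\circ$. With $\mathcal F$ and $\Gamma^\circ$ fixed, equations (8) and (9) express $A$ as an affine function $A(Y)$.

Let $v$ be uniform on $\{\pm1\}^m$. Let $z\in\mathbb R^N$ have independent entries, equal to $\pm\rho^{-1/2}$ with probability $\rho/2$ each and to $0$ otherwise. Let $Y_0\in\mathbb R^{N\times m}$ be standard Gaussian. With these three independent, let $\mu$ be the law of

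$$Y=\frac{zv^\top}{\sqrt m}+Y_0\Big(I-\frac{vv^\top}m\Big).$$

This matrix has mean zero and identity covariance, and $Yv=\sqrt m\,z$. The next lemma is a version of the low-degree bound of Mao & Wein (2021).

**Lemma 3.5.** *If $\rho\in(0,1]$, $m\le N$ and $1\le D\le\rho m/(1296\sqrt N)$, then $\mu$ is $D$-quiet.*

The following is the central step.

**Theorem 3.6** (Planting raises the optimum). *Let $\rho=\varepsilon^2m/(1296n)$. On $\mathcal G$, conditionally on $\mathcal F$,*
$$\mathbb E_{\Gamma^\circ}\mathbb E_{Y\sim\mu}\mathrm{OPT}(A(Y/2))\ \ge\ \mathbb E_{\Gamma^\circ}\mathbb E_{Y\sim\gamma}\mathrm{OPT}(A(Y))+\frac{\varepsilon^2m}{300}.$$

### 3.3. From Planting to Size Lower Bounds

**Proposition 3.7.** *There is an absolute constant $c_1$ with the following property. Let $\mathcal K$ be a relaxation of size $L\ge n$ with $\|U\|_F\le nr$ for all $U\in\mathcal K$. Let $y\mapsto A(y)$ be an affine map from $\mathbb R^k$, $k\le n^2$, to self-adjoint matrices, with $\|A(y)-A(0)\|_F\le\|y\|/\sqrt n$. If $\mu$ is $c_1\log^4L$-quiet, then*
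$$\mathbb E_\mu\mathrm{OPT}(A(y/2))\le\mathbb E_\gamma\mathrm{val}_{\mathcal K}(A(y))+O\big(\sqrt n+\|A(0)\|_F\big).$$

*Proof of Theorem 3.1.* Intersect $\mathcal K$ with the feasible set of (1). This can only lower its value, and it ensures $\|U\|_F\le\operatorname{tr}U=nr$. The new size may be taken to satisfy $n\le L\le\exp(n^{\eta/15})+4nd$.

By (5), $\rho m/\sqrt N\gtrsim(\varepsilon m)^2n^{-3/2}\ge n^{\eta/3}$, whereas $\log^4L\lesssim n^{4\eta/15}$. Lemma 3.5 therefore shows that $\mu$ is $c_1\log^4L$-quiet. The linear part of $A(Y)$ has norm at most $\sqrt2\varepsilon/\sqrt n\le1/\sqrt n$.

Apply Proposition 3.7 conditionally on $(\mathcal F,\Gamma^\circ)$, and then Theorem 3.6. On $\mathcal G$, the matrix $A(0)$ is a conditional expectation of $A$, so $\mathbb E[1_{\mathcal G}\|A(0)\|_F]\le\mathbb E\|A\|_F\lesssim\sqrt n$. The gap is nonnegative outside $\mathcal G$. Hence

$$\mathbb E[\mathrm{val}_{\mathcal K}(A)-\mathrm{OPT}(A)]\ge\frac{\varepsilon^2m}{600}-O(\sqrt n)\ge2nq^{1+\eta}.$$

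Lemma 3.3(a), with Cauchy–Schwarz outside $\mathcal E_0$, gives

$$\mathbb E[\mathrm{SDP}(A)-\mathrm{OPT}(A)]\le O(nq^{1-\eta/4}+1)\le\tfrac12nq^{1-\eta}.$$

Both gaps are $O(\sqrt n)$-Lipschitz functions of $W_0$. By Gaussian concentration and (5), each is within $nq^{1+\eta}$ of its mean, except with probability $2\exp(-\Omega(n^{1/2+\eta/3}))$. Multiplying by $n$ proves both claims. $\square$

## 4. Conclusion

For fixed block dimensions and full Gaussian observations, polynomial-size semidefinite relaxations of OTSM lose tightness at noise of order $\sqrt{n/\log n}$. When (4) holds and $\sigma=o(\sqrt n)$, none of them improves on the exponent in the gap of the standard relaxation.

We do not prove that the constant $\sqrt2$ in (4) is optimal, although the certificates of Diakonikolas et al. (2024) indicate that this planting cannot go further. We do not treat $\sigma>c\sqrt n$ or feasible regions built from the data. The theorem also does not prevent a local method from finding the optimum without a certificate.

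# Appendices

## A. Proof of Lemma 3.3

Let $\tau=\eta/32$, and assume $c_0\varepsilon\le\tau/2$. Let $\mathcal B$ be the unit operator-norm ball of $\mathbb F^{d\times r}$. Let $\varphi(g)$ be the Euclidean projection of $g/\tau$ onto $\mathcal B$. This map replaces each singular value $s$ by $\min(1,s/\tau)$ and is $1/\tau$-Lipschitz. We apply it blockwise.

**Step 1: Counting exceptional blocks.** Let $\mathcal M=\{M\in\mathbb F^{r\times r}:\|M-I\|_2\le\tau\}$. If $\|V_{TT}\|_2\le\tau/2$ and $M\in\mathcal M$, the map
$$Z\mapsto\varphi(G_TM+V_{TT}Z)$$
is a $\frac12$-contraction. Denote its fixed point, padded with zeros outside $T$, by $Z^T(M)$. It is $(2\sqrt n/\tau)$-Lipschitz in $M$. Write $Z(M)=Z^{[n]}(M)$.

On $\mathcal E_0$, the fixed-point equations give $\|(Z(M)-Z^T(M))_T\|_F\le\frac12\|Z(M)-Z^T(M)\|_F$. The blocks outside $T$ have total norm at most $\sqrt{rk}$. Hence

$$\|Z(M)-Z^T(M)\|_F\le2\sqrt{rk},\qquad k=n-|T|.\tag{10}$$

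On $\mathcal E_0$, let $\nu$ count the indices $i$ with $\sup_{M\in\mathcal M}\|(VZ(M))_i\|_2\ge1-3\tau$. Outside $\mathcal E_0$, set $\nu=0$.

Fix $i$ and take $T=[n]\setminus\{i\}$. If $i$ is counted, then $\|V_{TT}\|_2\le\tau/2$, and (10) gives
$$\sup_M\|V_{iT}Z^T(M)\|_2\ge1-3\tau-O(\varepsilon).$$
Given $V_{TT}$, the left side is the supremum of the centered Gaussian process $\langle a,V_{iT}Z^T(M)b\rangle$ over unit vectors $a,b$ and $M\in\mathcal M$. Its variances are at most $\varepsilon^2$. Its index set has bounded dimension and diameter, and its canonical metric is at most $O(\varepsilon)$ times the Euclidean one.

Dudley's bound shows that the expected supremum is $O(\varepsilon)$. By the Borell–TIS inequality, $i$ is counted with probability at most $q^{(1-4\tau)^2}\le q^{1-\eta/4}$. This proves the bound on $\mathbb E\nu$.

**Step 2: A penalized optimizer.** Work on $\mathcal E_0$, and fix $T$ with $k\le\varepsilon^2n$. Let $Z$ maximize
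$$F_T(Z)+\tau(r|T|-\|Z\|_F^2)$$
over $\mathcal B^T$, rotated so that $M=G_T^\top Z/n\succeq0$. Put $t=|T|/n$. The eigenvalues of $M$ lie in $[0,t]$, and $\|Z\|_F^2\ge n\|M\|_F^2/t$. So the maximum is at most
$$nrt^2-n(1-\tau/t)(rt^2-\|M\|_F^2)+O(\varepsilon n).$$
The point $G_T$ has value at least $nrt^2-O(\varepsilon n)$. Thus $\|M-I\|_2\lesssim\varepsilon$, and $M\in\mathcal M$.

First-order optimality reads $Z=\varphi(g)$, where $g=A_{TT}Z=G_TM+V_{TT}Z$. Therefore $Z=Z^T(M)$.

Call $i\in T$ *soft* if the smallest singular value of $g_i$ is below $\tau$. A soft index has $\|(VZ^T(M))_i\|_2>1-2\tau$. So either it is counted by $\nu$, or $\|(V(Z^T(M)-Z(M)))_i\|_F\ge\tau$. By (10), there are at most $\nu+rk$ soft indices.

**Step 3: The certificate.** Take singular value decompositions $g_i=P_i\operatorname{diag}(s_{ia})Q_i^\top$ with $P_i\in O_{d,r}$. Define
$$\Lambda_i=\tau I_d+P_i\operatorname{diag}\big((s_{ia}-\tau)_+\big)P_i^\top,\qquad X_i^\circ=P_iQ_i^\top,\qquad\omega=\sum_{i,a}\max(s_{ia},\tau),$$
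and let $\Lambda=\mathrm{BlkDiag}(\Lambda_i)$.

Since $\Lambda_iZ_i=g_i$, we have $(\Lambda-A_{TT})Z=0$. The matrix $Z$ has rank $r$ because $M$ is invertible. Moreover $\Lambda-A_{TT}\succeq\frac\tau2I-G_TG_T^\top/n$, so at most $r$ of its eigenvalues are below $\tau/2$. It follows that $\Lambda-A_{TT}\succeq\frac\tau2\Pi_Z^\perp$.

Every $U$ that is feasible for (1) on the index set $T$ has $\langle\Lambda,U\rangle\le\omega$. Hence

$$\langle A_{TT},U\rangle\le\omega-\tfrac\tau2\langle\Pi_Z^\perp,U\rangle.\tag{11}$$

On the other hand, $\langle X^\circ,\Lambda X^\circ\rangle=\omega$. The difference $X^\circ-Z$ is supported on soft indices and satisfies $\Lambda(X^\circ-Z)=\tau(X^\circ-Z)$. Since $\|A_{TT}\|_2\le2$,

$$\mathrm{OPT}_T\ge F_T(X^\circ)=\omega-\langle X^\circ-Z,(\Lambda-A_{TT})(X^\circ-Z)\rangle\ge\omega-O(\nu+k).\tag{12}$$

For $T=[n]$, (11) and (12) prove (a). For $U=XX^\top$, they give
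$$\|\Pi_Z^\perp X\|_F^2\lesssim\mathrm{OPT}_T-F_T(X)+\nu+k.$$
Let $\bar Z$ have the same column space as $Z$, with $\bar Z^\top\bar Z=|T|I$. By (3), the last display bounds $d_F(X,\bar Z)^2$, and also $d_F(\widehat X,\bar Z)^2$. The triangle inequality gives the growth bound in (b).

Finally, $F_T(\widehat X)\ge F_T(G_T)$ implies
$$t\|\Pi_{G_T}^\perp\widehat X\|_F^2\le\langle\widehat X,V_{TT}\widehat X\rangle-\langle G_T,V_{TT}G_T\rangle\lesssim\varepsilon\sqrt n\,d_F(\widehat X,G_T).$$
With (3), this gives $d_F(\widehat X,G_T)\lesssim\varepsilon\sqrt n$. $\square$

## B. Proof of Lemma 3.4

**Step 1: There are enough weak blocks.** By Lemma 3.3(b), $\|u-G_B\|_F\lesssim\varepsilon\sqrt n$ with probability $1-o(1)$. Condition on any $A_{BB}$ for which this holds. By (3), $G_B^\top u/n=I+O(\varepsilon^2)$.

The matrices $h_i$, $i\notin B$, are then independent isotropic Gaussians. Their mean is $E+O(\varepsilon^2)$, and each real coordinate has variance $\varepsilon^2|B|/n$. Since $\|H-E\|_F=1$, the exponent of their density is $-1/(2\varepsilon^2)+O(1)$ on the ball of radius $\varepsilon^3$ about $H$.

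The real dimension is at most $2dr$, so each index is weak with probability $\gtrsim\varepsilon^{4dr}q$. The expected number of weak indices is $\gtrsim\varepsilon^{4dr+8}nq$, and hence exceeds $2m$. By Chernoff's bound, $|S|=m$ with probability $1-o(1)$.

**Step 2: The estimates.** With probability $1-o(1)$, the event $\mathcal E_0$ holds and $\|A_{B^cB^c}\|_2\lesssim\varepsilon^8+\varepsilon^5$. By Markov's inequality, $\nu\le10nq^{3/4}$ with probability at least $0.9$. On these events, the first three bounds in (6) hold, and Lemma 3.3(b) gives (7).

For every $X\in O_{d,r}^T$,
$$|F_T(X)-F_B(X_B)|\lesssim\sqrt{n|B^c|}\lesssim\varepsilon^4n.$$
Thus $F_B(\widehat X_B)\ge\mathrm{OPT}_B-O(\varepsilon^4n)$. Lemma 3.3(b), applied to $B$, gives $d_F(\widehat X_B,u)\lesssim\varepsilon^2\sqrt n$. The last bound in (6) follows from our choice of rotation.

Define $\mathcal G$ as the event that $|S|=m$ and that (6) and (7) hold, with the constants just obtained. It belongs to $\mathcal F$ and has probability at least $1/2$.

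**Step 3: The conditional law.** Fix $S_0\subseteq B^c$ of size $m$, with complement $T_0$. The block $W_{S_0T_0}$ is standard Gaussian and independent of $(A_{T_0T_0},A_{S_0S_0})$. The event $\{S=S_0\}$ is determined by $A_{T_0T_0}$ and $W_{S_0T_0}\bar u$.

Conditioning on $\mathcal F$ therefore fixes $W_{ST}\Pi$ and leaves $W_{ST}\Pi^\perp$ a projected standard Gaussian. Set $\Gamma=W_{ST}\Pi^\perp+W'\Pi$, with $W'$ an independent standard Gaussian matrix. Since $A_{ST}\Pi=h_S\bar u^\top/|B|$, equation (8) follows. $\square$

## C. Proof of Lemma 3.5

Let $H_k$ be the orthonormal Hermite polynomials, and put $a_k=\mathbb EH_k(z_1)$ and $\bar v=v/\sqrt m$. Given $v$, the rows of $Y$ are independent, and each row $y$ satisfies
$$\mathbb Ee^{\langle t,y\rangle-\|t\|^2/2}=\sum_ka_k\frac{\langle t,\bar v\rangle^k}{\sqrt{k!}}.$$
So its Hermite moment of multi-index $\alpha$ is $a_{|\alpha|}\sqrt{|\alpha|!/\alpha!}\,\bar v^\alpha$. By the multinomial theorem, the squared Hermite moments of $\mu$ of total degree $\ell$ sum to
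$$b_\ell=\mathbb E\langle\bar v,\bar v'\rangle^\ell\sum_{k_1+\dots+k_N=\ell}\ \prod_ja_{k_j}^2,$$
where $\bar v'$ is an independent copy of $\bar v$.

We have $a_0=1$ and $a_1=a_2=a_3=0$. For $k\ge4$ and $|x|\ge1$, the formula $\sqrt{k!}\,H_k(x)=\mathbb E(x+\mathrm ig)^k$, with $g\sim N(0,1)$, gives
$$|H_k(x)|\le\frac{(|x|+\sqrt k)^k}{\sqrt{k!}}\le(2.5|x|)^k.$$
Also $|H_k(0)|\le1$. Hence $|a_k|\le3^k\rho^{1-k/2}$ for $k\ge4$.

For $\ell\ge1$, a nonzero term in the sum has $j\le\ell/4$ nonzero indices. There are at most $N^j\binom{\ell-1}{j-1}$ such terms, each at most $9^\ell\rho^{2j-\ell}$. The hypotheses imply $N\rho^2\ge1$, and Khintchine's inequality gives $\mathbb E|\langle\bar v,\bar v'\rangle|^\ell\le(\ell/m)^{\ell/2}$. So, for $1\le\ell\le D$,
$$b_\ell\le(\ell/m)^{\ell/2}\,18^\ell\rho^{-\ell}(N\rho^2)^{\ell/4}=\Big(\frac{324\,\ell\sqrt N}{\rho m}\Big)^{\ell/2}\le2^{-\ell}.$$
Thus $\sum_{\ell\le D}b_\ell\le2$. Cauchy–Schwarz in the Hermite basis finishes the proof. $\square$

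## D. Proof of Theorem 3.6

We work on $\mathcal G$, conditionally on $\mathcal F$. Put
$$s=\varepsilon\sqrt{m/n},\qquad R=nq^{2/3},$$
so that $\rho=(s/36)^2$. Let $H_S$ be the stack of $m$ copies of $H$.

**Step 1: Expanding the objective.** Let $\Gamma$ be any matrix, and let $F$ be the full objective with $A_{ST}$ given by (8). For $X_S\in O_{d,r}^S$, set $w(X_S)=\varepsilon\Gamma^\top X_S/\sqrt n$. We claim that, for every $X=\widehat X+\Delta\in O_{d,r}^T$,

$$\big|F(X_S,X)-F_T(X)-2\langle H_S,X_S\rangle-2\langle w(X_S),\Delta\rangle\big|\lesssim\alpha+\beta\|\Delta\|_F,\tag{13}$$

where
$$\alpha=\varepsilon^3m+s\|\Gamma\Pi^\perp\widehat X\|_F,\qquad\beta=\frac m{\sqrt n}+s\|\Gamma\Pi\|_F.$$

Indeed, $F=F_T(X)+2\langle X_S,A_{ST}X\rangle+O(\varepsilon^3m)$ by (6). Also, (3) and (6) give
$$\frac{\bar u^\top\widehat X}{|B|}=I+O(\varepsilon^4),\qquad\|\Pi^\perp G_T\|_F\lesssim\varepsilon\sqrt n,\qquad\|\Pi^\perp\widehat X\|_F\lesssim\varepsilon^2\sqrt n.$$
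Substitute these into (8), and use $\|h_S-H_S\|_F\le\varepsilon^3\sqrt m$. This yields
$$\|A_{ST}\widehat X-H_S\|_F\lesssim\frac\alpha{\sqrt m},\qquad\Big\|A_{ST}-\frac{\varepsilon}{\sqrt n}\Gamma\Big\|_2\lesssim\frac\beta{\sqrt m},$$
and (13) follows.

If $\Gamma$ is random and its second-moment matrix, as a real vector, is at most the identity, then $\mathbb E\|\Gamma Q\|_F^2\lesssim m\|Q\|_F^2$ for every fixed $Q$. In that case

$$\mathbb E\alpha\lesssim\varepsilon^3m,\qquad\mathbb E\beta^2\lesssim m^2/n.\tag{14}$$

**Step 2: Without planting, optimizing the weak blocks gains little.** Let $\Gamma$ be standard Gaussian. With probability $1-O(e^{-m})$, we have $\alpha\lesssim\varepsilon^3m$, $\beta\lesssim m/\sqrt n$ and $\|\Gamma\|_2\lesssim\sqrt n$. On this event, $\|w(X_S)\|_F\lesssim\sqrt m$ for every $X_S$.

Take a maximizer $(X_S,X)$ of $F$, rotated so that $\|\Delta\|_F=d_F(X,\widehat X)$. Note that $\langle H_S,X_S\rangle\le(r-1)m$, with equality at $G_S$. Comparing with $(G_S,\widehat X)$ in (13) gives
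$$\mathrm{OPT}_T-F_T(X)\lesssim m+\sqrt m\|\Delta\|_F.$$
By (7), $\|\Delta\|_F^2\lesssim nq^{3/4}$, so $\|\Delta\|_F^2\le R$. Define
$$\Psi(w)=\max\big\{F_T(X)+2\langle w,X-\widehat X\rangle:\ X\in O_{d,r}^T,\ \|X-\widehat X\|_F^2\le R\big\}.$$
This function is $2\sqrt R$-Lipschitz. Since $\beta\sqrt R\lesssim mq^{1/3}$, on the same event
$$\mathrm{OPT}(A)\le2(r-1)m+\max_{X_S}\Psi(w(X_S))+O(\varepsilon^3m).$$

Restrict each block of $X_S$ to a $q$-net of $O_{d,r}$. By (5), this changes the maximum by $O(q\sqrt{Rm})=O(mq^{3/8})$. The product net has log-cardinality $O(m/\varepsilon^2)$.

For each fixed $X_S$, the matrix $w(X_S)/s$ is standard Gaussian, because $X_S^\top X_S=mI$. So all the variables $\Psi(w(X_S))$ have the same mean and are sub-Gaussian with parameter $2s\sqrt R$. Their expected maximum over the net exceeds that mean by
$$O\big(s\sqrt{Rm}/\varepsilon\big)=O(mq^{1/3}).$$
The exceptional event contributes $o(1)$ by Cauchy–Schwarz, since all second moments are polynomial in $n$. Thus, with $w/s$ standard Gaussian,

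$$\mathbb E\,\mathrm{OPT}(A)\le2(r-1)m+\mathbb E\Psi(w)+O(\varepsilon^3m).\tag{15}$$

**Step 3: A Gaussian field along the first columns gains little.** Let $\Xi_j\in\mathbb F^{Nd\times r}$ have $j$-th block $x_je_1^\top$ and all other blocks zero. These matrices are orthonormal. Write
$$w=w^\circ+s\sum_j\xi_j\Xi_j,$$
where $w^\circ$ is orthogonal to every $\Xi_j$ and the $\xi_j$ are standard normal.

For feasible $X=\widehat X+\Delta$, we have $\langle\Xi_j,\Delta\rangle=-\frac12\|\Delta_je_1\|^2$ and $\|\Delta_je_1\|^2\le4$. Therefore
$$\Psi(w)\le\Psi(w^\circ)+\frac{sR}\varepsilon+4s\sum_j|\xi_j|\,1_{\{|\xi_j|>1/\varepsilon\}}.$$
The last sum has expectation at most $nq$. By (5), $sR/\varepsilon=\sqrt{mn}\,q^{2/3}\le mq^{1/24}$. Hence (15) gives

$$\mathbb E\,\mathrm{OPT}(A)\le2(r-1)m+\mathbb E\Psi(w^\circ)+O(\varepsilon^3m).\tag{16}$$

**Step 4: A sparse field gains order $\varepsilon^2m$.** Now let $Y\sim\mu$ and $\Gamma_{ij}=\Gamma_{ij}^\circ+\frac12Y_{ji}e_1x_j^\top$. This is the instance $A(Y/2)$, and (14) applies to it.

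For $i\in S$, choose $X_i=E\operatorname{diag}(v_i,1,\dots,1)$. Then $\langle H_S,X_S\rangle=(r-1)m$. Using $Yv=\sqrt m\,z$, we obtain
$$w(X_S)=\frac{\varepsilon}{\sqrt n}\Gamma^{\circ\top}X_S+\frac s2\sum_jz_j\Xi_j.$$
For fixed $v$, equation (9) shows that the first term is the projection of the Gaussian field of Step 2 onto the orthogonal complement of the $\Xi_j$. So it has the law of $w^\circ$, and we denote it by $w^\circ$. It is independent of $z$.

Let $X'$ attain $\Psi(w^\circ)$. Reverse its first column at every block with $z_j<0$:
$$X''=X'+\Theta,\qquad\Theta_j=-2\cdot1_{\{z_j<0\}}X_j'e_1e_1^\top.$$
The point $X''$ is feasible. Moreover, $\mathbb E_z\Theta=-\rho X'e_1e_1^\top$ and $\mathbb E\|\Theta\|_F^2=2\rho N$. Since $\|A_{TT}\|_2\le2$ and $\mathbb E\|w^\circ\|_F\lesssim s\sqrt N$,
$$\mathbb E[F_T(X'')-F_T(X')]\ge-8\rho N,\qquad2\,\mathbb E\langle w^\circ,\Theta\rangle\ge-\rho N.$$

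Put $t_j=\langle\Xi_j,X'\rangle$, so that $\sum_jt_j\ge N-R/2\ge N/2$. The sparse part of the field contributes
$$s\sum_jz_j\langle\Xi_j,X''-\widehat X\rangle=s\sum_j\big(|z_j|t_j-z_j\big),$$
whose expectation is at least $s\sqrt\rho\,N/2$. The net expected gain over $\Psi(w^\circ)$ is therefore at least
$$N\Big(\frac{s\sqrt\rho}2-9\rho\Big)=\frac{Ns^2}{144}\ge\frac{\varepsilon^2m}{288}.$$

Finally, $\mathbb E\|X''-\widehat X\|_F^2\lesssim R$. By (14) and Cauchy–Schwarz, the error in (13) has expectation $O(\varepsilon^3m)$. Thus
$$\mathbb E\,\mathrm{OPT}(A(Y/2))\ge2(r-1)m+\mathbb E\Psi(w^\circ)+\frac{\varepsilon^2m}{288}-O(\varepsilon^3m).$$
Subtracting (16) proves the theorem. $\square$

## E. Proof of Proposition 3.7

All $L^p$ norms below are taken with respect to $\gamma$. Let $\mathsf T_\theta$ multiply the Hermite component of degree $j$ by $\theta^j$. For $\theta\in[0,1]$, it is the averaging operator
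$$\mathsf T_\theta f(y)=\mathbb E_{g\sim\gamma}f\big(\theta y+\sqrt{1-\theta^2}\,g\big).$$

We use the case $p=q=8$ of complex hypercontractivity (Weissler, 1979): *if $\theta\in\mathbb C$ and $6|1-\theta^2|\le8(1-|\theta|^2)$, then $\|\mathsf T_\theta f\|_{L^8}\le\|f\|_{L^8}$, in every dimension.* The conformal mapping argument in the next lemma is of the kind used by Eskenazis & Ivanisvili (2020).

**Lemma E.1.** *For $\tau\in(0,1)$ and an integer $D\ge1$, there is a linear map $J$ from real functions in $L^8$ to real polynomials of degree at most $D$ such that*
$$\|\mathsf T_{1-\tau}f-Jf\|_{L^8}\le(2/\tau)^3e^{-D(\tau/2)^3}\|f\|_{L^8}.$$

*Proof.* For $|\zeta|<1$, let $u=\frac13\operatorname{artanh}\zeta$ and $\theta(\zeta)=\tanh u$. Since $|\operatorname{Im}u|<\pi/12$,
$$\frac{1-|\theta|^2}{|1-\theta^2|}=\cos(2\operatorname{Im}u)>\frac34.$$
So $\mathsf T_{\theta(\zeta)}$ is a contraction on $L^8$.

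For a polynomial $f$, expand $\mathsf T_{\theta(\zeta)}f=\sum_j\zeta^jJ_jf$. The function $\theta$ has real Taylor coefficients and $\theta(0)=0$, so $J_jf$ is real and has degree at most $j$. Cauchy's estimate gives $\|J_jf\|_{L^8}\le\|f\|_{L^8}$. These facts extend to all $f\in L^8$ by density.

The solution $\zeta_0\in(0,1)$ of $\theta(\zeta_0)=1-\tau$ satisfies $\frac{1-\zeta_0}{1+\zeta_0}=(\frac\tau{2-\tau})^3$. Hence $1-\zeta_0\ge(\tau/2)^3$. Take $J=\sum_{j\le D}\zeta_0^jJ_j$ and sum the geometric tail. $\square$

**Lemma E.2.** *Let $P$ be a measurable $L\times L$ real symmetric matrix function with $0\preceq P\preceq I$. Let $K\ge\log_2(2L)$ be an integer. There is a matrix polynomial $\Sigma$ of degree $O(K^4)$, positive semidefinite at every point, such that each entry of $\mathsf T_{1/2}P-\Sigma$ has $L^4$ norm at most $2\cdot4^{-K}$. The implied constant is absolute.*

*Proof.* Put $1-\tau=2^{-1/K}$ and $\mathsf T=\mathsf T_{1-\tau}$, so that $\tau\ge1/(2K)$. Define
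$$P_0=P,\qquad R_j=\mathsf TP_j,\qquad P_{j+1}=R_j-4^jR_j^2.$$
The map $x\mapsto x-4^jx^2$ sends $[0,4^{-j}]$ into $[0,4^{-j-1}]$. By induction, $0\preceq P_j,R_j\preceq4^{-j}I$. Telescoping gives
$$\mathsf T_{1/2}P=\mathsf T^KP=\sum_{j<K}4^j\,\mathsf T^{K-1-j}(R_j^2)+P_K.$$

Apply Lemma E.1 entrywise to $P_j$, with degree $O(K^4)$. This gives symmetric matrix polynomials $\widetilde R_j$ whose entries are within $4^{-j}\xi$ of those of $R_j$ in $L^8$, where $\xi=8^{-K}/4$. Let
$$\Sigma=\sum_{j<K}4^j\,\mathsf T^{K-1-j}(\widetilde R_j^2).$$
Averaging preserves positive semidefiniteness and does not raise the degree. By Hölder's inequality, each entry of $4^j(\widetilde R_j^2-R_j^2)$ has $L^4$ norm at most $3L\,4^{-j}\xi$. Since $\mathsf T$ contracts $L^4$, the total error is at most $4L\xi+4^{-K}\le2\cdot4^{-K}$. $\square$

*Proof of Proposition 3.7.* Let $\phi(y)=\mathrm{val}_{\mathcal K}(A(y))$, which is $r\sqrt n$-Lipschitz. Put
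$$\kappa=2nr(\|A(0)\|_F+L^2).$$
For $\|y\|\le L^2$ and $U\in\mathcal K$, we have $0\le\phi(y)-\langle A(y),U\rangle\le\kappa$.

**Step 1: A bounded factorization.** This step follows Gouveia et al. (2013) and Briët et al. (2015). Restrict to the span of the ranges of the feasible matrices, so that some feasible $\bar Z$ is positive definite. By strong duality, for each $y$ there is $P(y)\succeq0$ with
$$\phi(y)-\langle A(y),\Phi(Z)\rangle=\langle P(y),Z\rangle\qquad\text{for all }Z\in\mathcal A.$$
Choosing the solution of least norm makes $P$ measurable. For each $X\in O_{d,r}^n$, fix a feasible $Z_X$ with $\Phi(Z_X)=XX^\top$.

The matrices $P(y)$ with $\|y\|\le L^2$ form a bounded set, because $\langle P(y),\bar Z\rangle\le\kappa$. Compress them, and the $Z_X$, to the span of their ranges. Let $P_\circ$ maximize the determinant on their closed convex hull. Replace $P(y)$ by $P_\circ^{-1/2}P(y)P_\circ^{-1/2}$ and $Z_X$ by $P_\circ^{1/2}Z_XP_\circ^{1/2}$. If the span is zero, take all these matrices to be zero instead.

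The inner products are unchanged, and now $\operatorname{tr}Z_X\le\kappa$. First-order optimality of $P_\circ$ gives $\operatorname{tr}P(y)\le L$. Set $P(y)=0$ for $\|y\|>L^2$. Since $k\le L^2$, Gaussian tail bounds give

$$\big\|\phi(y)-\langle A(y),XX^\top\rangle-\langle P(y),Z_X\rangle\big\|_{L^4}\le\kappa L^{-18}\qquad\text{for all }X.\tag{17}$$

**Step 2: Passing to polynomials.** Apply Lemma E.2 to $P/L$ with $K=\lceil10\log_2L\rceil$, and multiply the result by $L$. The entries of $Z_X$ have absolute sum at most $L\kappa$. We obtain an everywhere positive semidefinite polynomial $\Sigma$ with
$$\|\langle\mathsf T_{1/2}P-\Sigma,Z_X\rangle\|_{L^4}\le2\kappa L^{-18}.$$
Since $\|\phi\|_{L^8}\le\kappa$, Lemma E.1 gives a polynomial $\psi$ of degree $O(\log L)$ with $\|\psi-\mathsf T_{1/2}\phi\|_{L^8}\le\kappa L^{-18}$. Define
$$f_X(y)=\psi(y)-\langle A(y/2),XX^\top\rangle-\langle\Sigma(y),Z_X\rangle.$$
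Each $f_X$ is a polynomial of degree $O(\log^4L)$. Because $A$ is affine, $\mathsf T_{1/2}A(y)=A(y/2)$. Applying $\mathsf T_{1/2}$ to the function in (17) therefore shows that $\|f_X\|_{L^4}\le4\kappa L^{-18}$.

**Step 3: Changing the measure.** Choose $c_1$ so that $\deg f_X^2\le c_1\log^4L$. Quietness gives $\mathbb E_\mu f_X^2\le2\|f_X\|_{L^4}^2$.

The $f_X$ form a bounded subset of a space of dimension at most $L^2+k+2\le3L^2$. Choose among them a basis of their span whose determinant has at least half the largest possible absolute value. By Cramer's rule, every $f_X$ is a combination of this basis with coefficients in $[-2,2]$. Hence
$$\mathbb E_\mu\sup_X|f_X|\le6L^2\cdot\sqrt2\cdot4\kappa L^{-18}\lesssim1+\|A(0)\|_F.$$

Since $\langle\Sigma(y),Z_X\rangle\ge0$ at every $y$,
$$\mathrm{OPT}(A(y/2))\le\psi(y)+\sup_X|f_X(y)|.$$
Finally, quietness and the Gaussian Poincaré inequality give
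$$\mathbb E_\mu\psi-\mathbb E_\gamma\phi\le2\|\psi-\mathbb E_\gamma\phi\|_{L^2}\le2r\sqrt n+2\kappa L^{-18}.$$
The last three displays prove the proposition. $\square$
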